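# A short proof of the convergence rate of constrained principal components with nondegenerate weighted loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

The constrained principal components (Cn-PC) estimator of Ouysse (2017) extracts factors from $XAX'$, where $A=I_N+\mu S$ and $S$ holds the signs of the error covariances. This article derives its mean-square convergence rate from one deterministic inequality and two second moments. The proof needs no limit for the sample eigenvalues, the eigenvectors or the rotation matrix. The weight $A$ may be indefinite and $\mu$ may depend on the data.

Let $\delta=\min\{\sqrt N,\sqrt T\}$, let $\nu$ be the smallest eigenvalue of $\Lambda'A\Lambda/N$, and put $\theta=(1+\mu)/(\nu\delta)$. Under the original moment conditions, with loadings that are nonrandom or independent of the errors, the mean squared error is $O_p(\theta^2)$, provided $\nu>0$ and $\theta\to0$. This gives the original bound when $\mu/\nu$ is bounded. The original statement has no condition on $\nu$, and two examples show that it is false without one. Under further moment and limit conditions, with $\mu\to0$ and $\sqrt N/T\to0$, the same argument yields asymptotic normality.

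## 1 Introduction

Large panels of time series are commonly summarized by a few principal components (PC). The justification is that, in the approximate factor model of Chamberlain and Rothschild (1983), these components recover the factor space as the panel grows (Stock and Watson, 1998; Bai and Ng, 2002; Bai, 2003). Ouysse (2017) adds a constraint on cross-sectional dependence to the PC problem. The main theorem of that paper (Theorem 1 of its Section 3) states that the resulting estimator satisfies
$$
\frac1T\sum_{t=1}^T\|\hat F_t-H'F_t\|^2=O_p(\delta^{-2})+O_p(\mu^{-2}\delta^{-2}) \tag{1.1}
$$
for an explicit rotation matrix $H$ of full rank.

This article gives a short and self-contained proof. Everything is expressed through one matrix $Z$, the difference between the weighted Gram matrices of the data and of the common component. Whenever $Z$ is small, its norm bounds the $r$th sample eigenvalue from below, bounds the estimation error, and forces $H$ to be invertible. The norm of $Z$ is then estimated by two second moments.

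The theorem cannot be proved exactly as printed, and three points need to be fixed at the outset.

1. It defines $\delta$ as $\min\{N,T\}$. Its proof uses $\min\{\sqrt N,\sqrt T\}$, as is done here. The printed version is false (Appendix B).
2. The loadings are taken to be nonrandom or independent of the errors. The original argument treats them as constants.
3. The weight can cancel or overwhelm the signal, so a condition on $\Lambda'A\Lambda/N$ is needed (Proposition 3). The condition used here holds, for example, under Assumption A7 of Ouysse (2017) with bounded $\mu$. It also holds for $\mu\to0$ when the eigenvalues of the error covariance matrix are bounded away from zero.

The closest earlier work is that of Bai and Ng (2020, 2023), who simplified the theory of ordinary PC, the case $\mu=0$, by using matrix norms in place of termwise sums. Their route to a rate with an invertible rotation includes two limit results: one for the leading eigenvalues and one for $\hat F'F/T$. The 2020 paper takes the first from Stock and Watson (1998). The 2023 paper derives it by perturbation theory from a spectral-norm assumption on the errors, which also gives a faster rate in $T$. Both assume distinct limiting eigenvalues. Barigozzi (2026) works with Weyl's inequality and the Davis–Kahan theorem. Choi (2012) and Bai and Liao (2013) treat positive definite weights, which $I_N+\mu S$ need not be. The proof of the rate given here dispenses with both limit results, with eigenvalue separation, with spectral-norm assumptions and with definiteness of the weight.

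The individual ingredients are classical. The rotation and the eigenvector identity go back to Stock and Watson (1998) and Bai and Ng (2002), and to Choi (2012) in weighted form. The Frobenius-norm treatment of the errors follows Bai and Ng (2020). Bounding eigenvector error by a residual is the idea of Davis and Kahan (1970). Our eigenvalue bound is one half of Weyl's inequality. Fan, Liao and Mincheva (2013) use such a bound for ordinary PC, and also deduce properties of the rotation from the rate. The contribution is the reduction of the whole theorem to Lemmas 1 and 2 of Appendix A.1.

Section 2 gives the model and assumptions. Section 3 states the rate, and Section 4 the limiting distribution. Section 5 concludes. Proofs are in the Appendix.

### Notation

The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\lambda_{\min}$ is the smallest eigenvalue. Limits are taken as $N,T\to\infty$ with $r$ fixed, and $\delta=\min\{\sqrt N,\sqrt T\}$. The constant $M$ does not depend on $N,T,s,t$. For a positive, possibly random $a$, $Y=O_p(a)$ means that $Y/a$ is bounded in probability. Labels A1–A9 refer to the assumptions of Ouysse (2017).

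## 2 Preliminaries

The observations are $X_t=\Lambda F_t+e_t\in\mathbb R^N$, for $t=1,\dots,T$. Here $F_t\in\mathbb R^r$, the matrix $\Lambda$ has rows $\lambda_i'$, and $r$ is known. Stacking the periods as rows gives
$$
X=F\Lambda'+e .
$$
Let $S$ be the $N\times N$ matrix with zero diagonal and off-diagonal entries $\operatorname{sign}E(e_{it}e_{jt})$. As in the original theory, $S$ is treated as known. The proofs of the two theorems use only that it is symmetric and nonrandom. For $W\in\{I_N,S\}$ write
$$
g_W(s,t)=E(e_s'We_t)/N .
$$

**Assumption C1 (Factors).** *$F'F/T\to_p\Sigma_F$, a positive definite matrix.*

**Assumption C2 (Error term).** *For $W=I_N$ and for $W=S$:*

1. *$E\|\Lambda'We_t\|^2\le MN$ for all $t$;*
2. *$\operatorname{Var}(e_s'We_t)\le MN$ for all $s,t$;*
3. *$|g_W(s,t)|\le M$ for all $s,t$, and $\sum_{s,t}|g_W(s,t)|\le MT$.*

These conditions follow from A1–A5, after enlarging $M$. C1 is part of A1. C2.2 follows from A3.5 and A5.2, which bound the fourth central moment of $e_s'We_t/\sqrt N$. C2.3 follows from A3.2 and A5.1, together with $g_I(s,t)^2\le g_I(s,s)g_I(t,t)$. For $W=S$, C2.1 is A5.3. For $W=I_N$, with $\Lambda$ nonrandom or independent of $e$, A2 and A3.3 give
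$$
E\|\Lambda'e_t\|^2=\sum_{i,j}E(\lambda_i'\lambda_j)E(e_{it}e_{jt})\le\max_iE\|\lambda_i\|^2\sum_{i,j}|E(e_{it}e_{jt})|=O(N).
$$
Assumptions A3.1, A3.4 and A4 are not needed.

## 3 The Cn-PC estimator

Let $\mu=\mu_{NT}\ge0$ and $A=I_N+\mu S$. The parameter $\mu$ may be random, so it can be an estimated Lagrange multiplier or a cross-validated value.

Let $V=\operatorname{diag}(v_1,\dots,v_r)$ contain the $r$ largest eigenvalues of $XAX'/(NT)$ in decreasing order. The Cn-PC estimator is a $T\times r$ matrix $\hat F$, with rows $\hat F_t'$, such that
$$
\frac{XAX'}{NT}\hat F=\hat FV,\qquad \frac{\hat F'\hat F}{T}=I_r. \tag{3.1}
$$
Define
$$
B=\frac{\Lambda'A\Lambda}{N},\qquad H=B\,\frac{F'\hat F}{T}\,V^{-1},\qquad \nu=\lambda_{\min}(B),\qquad \theta=\frac{1+\mu}{\nu\delta}.
$$
This $H$ is the rotation matrix of Ouysse (2017).

**Assumption C3 (Weighted loadings).** *$P(\nu>0)\to1$ and $\theta\to_p0$.*

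**Theorem 1.** *Under C1–C3, the matrices $V$ and $H$ are nonsingular with probability tending to one, and*
$$
\frac1T\sum_{t=1}^T\|\hat F_t-H'F_t\|^2=O_p(\theta^2).
$$
*If also $\mu>0$ and $\mu/\nu=O_p(1)$, then (1.1) holds.*

The proof is in Appendix A.1. It also gives the bound for a single period, which is Lemma 1 of Ouysse (2017).

**Proposition 1.** *Assume C1–C3. Fix $t$, and suppose that $F_t=O_p(1)$ and $\sum_sg_W(s,t)^2\le M$ for $W\in\{I_N,S\}$. Then $\|\hat F_t-H'F_t\|=O_p(\theta)$.*

### 3.1 The condition on the weighted loadings

The last step of the original proof needs $\|V^{-1}\|=O_p(1/\mu)$, but that proof bounds $V$ only from above. The conditions on $\nu$ supply the missing lower bound. They hold in the usual situations.

**Proposition 2.** *Assume C1, C2 and one of the following.*

*(i) $B$ converges in probability to a positive definite matrix (Assumption A7), and $\mu=O_p(1)$.*

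*(ii) $\Lambda'\Lambda/N$ and $\Lambda'S\Lambda/N$ converge in probability to positive definite matrices, with $\mu\ge0$ arbitrary.*

*(iii) $\Lambda'\Lambda/N$ converges in probability to a positive definite matrix, $\Lambda$ is nonrandom or independent of $e$, $\lambda_{\min}(Ee_te_t')\ge c>0$, and $\mu\to_p0$.*

*Then C3 holds and $(1+\mu)/\nu=O_p(1)$. The mean squared error in Theorem 1 is therefore $O_p(\delta^{-2})$.*

In these cases the conclusion is stronger than (1.1), because the term $\mu^{-2}\delta^{-2}$ disappears. On the other hand, the conditions on $\nu$ can neither be dropped nor be replaced by A7 alone.

**Proposition 3.** *There are Gaussian models with $r=1$ that satisfy A1–A5 and have the following properties.*

*(a) With $\mu=1$, or with $\mu\to0$ and $\mu\delta\to\infty$, one has $H=0$, and the left side of (1.1) equals one.*

*(b) A7 holds, and (1.1) fails for every nonrandom sequence $\mu\to\infty$.*

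*In both models, no other choice of $H$ restores (1.1).*

Propositions 1 and 2 are proved in Appendix A.2, and Proposition 3 in Appendix B.

## 4 Limiting distribution of the Cn-PC estimator

Fix a period $t$.

**Assumption C4 (Moments and central limit theorem).** *$E\|F_s\|\le M$ for all $s$, and $\Lambda'e_t/\sqrt N\to_dN(0,\Psi_t)$. For $W=I_N$ and for $W=S$:*

1. *$\sum_s|g_W(s,t)|\le M$;*
2. *$E\big\|\sum_sF_s[e_s'We_t-Ng_W(s,t)]\big\|^2\le MNT$;*
3. *$E\|F'eW\Lambda\|^2\le MNT$.*

**Assumption C5 (Limit of the weighted loadings).** *$B\to_p\Sigma_*$, a positive definite matrix, and the eigenvalues of $\Sigma_*\Sigma_F$ are distinct.*

C5 is A7 and A8. For $W=S$, the three numbered conditions are A5.1, A6.1 and A6.2. For $W=I_N$ they are not listed in Ouysse (2017). They belong to Assumptions E and F of Bai (2003), whose Lemma A.2 the original proof relies on.

Write $\Sigma_*^{1/2}\Sigma_F\Sigma_*^{1/2}=\Upsilon V_0\Upsilon'$, with $\Upsilon$ orthogonal and $V_0$ diagonal and decreasing. Put $Q=V_0^{1/2}\Upsilon'\Sigma_*^{-1/2}$. The signs of the columns of $\hat F$ are arbitrary, and we choose them so that $QH$ has a nonnegative diagonal.

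**Theorem 2.** *Assume C1, C2, C4 and C5. If $\mu\to_p0$ and $\sqrt N/T\to0$, then*
$$
\sqrt N(\hat F_t-H'F_t)\to_dN\big(0,\;V_0^{-1}Q\Psi_tQ'V_0^{-1}\big).
$$

The proof is in Appendix A.3. The original theorem requires $\sqrt N/(T\mu)\to0$, which is stronger when $\mu\to0$. The covariance matrix above is the one in equation (7.16) of Ouysse (2017). Equation (4.1) there prints the exponent $-1/2$ in place of $-1$.

## 5 Conclusion

Under C1–C3, the convergence rate of the Cn-PC estimator and the full rank of its rotation follow from one inequality and two second moments. The weight enters only through the noise level $1+\mu$ and the signal level $\nu$, and the original bound holds when $\mu/\nu$ is bounded. Limits of eigenvalues and rotations are needed only to identify the asymptotic covariance matrix. The case where $S$ itself is estimated is not treated, here or in the original theorem.

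## Appendix A: Proofs of the main results

### A.1 Proof of Theorem 1

Define
$$
Z=\frac{XAX'}{N}-FBF',\qquad \varepsilon=\frac{\|Z\|}{T},\qquad \kappa=\nu\,\lambda_{\min}\Big(\frac{F'F}{T}\Big),
$$
and let $Z_t$ be column $t$ of the symmetric matrix $Z$. The first lemma involves no probability.

**Lemma 1.** *If $\varepsilon<\kappa/2$, then $v_r>\kappa/2$, the matrix $H$ is nonsingular, and*
$$
\hat F_t-H'F_t=V^{-1}\frac{\hat F'Z_t}{T},\qquad
\|\hat F_t-H'F_t\|\le\frac{2\|Z_t\|}{\kappa\sqrt T},\qquad
\frac{\|\hat F-FH\|^2}{T}\le\frac{4\varepsilon^2}{\kappa^2}. \tag{A.1}
$$

*Proof.* Since $\kappa>0$, we have $\nu>0$, and the column space of $F$ has dimension $r$. It therefore contains a unit vector $x$ orthogonal to the first $r-1$ columns of $\hat F$. For this vector,
$$
v_r\ \ge\ x'\frac{XAX'}{NT}x\ \ge\ \nu\frac{\|F'x\|^2}{T}-\varepsilon\ \ge\ \kappa-\varepsilon\ >\ \frac\kappa2 .
$$

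Thus $V$ is invertible, and (3.1) reads $\hat FV=FHV+Z\hat F/T$. Row $t$ of this equation is the identity in (A.1). The columns of $\hat F/\sqrt T$ are orthonormal, so $\|\hat F'Z_t\|\le\sqrt T\|Z_t\|$. This gives the first inequality. Squaring it and averaging over $t$ gives the second.

If $Hy=0$ for a unit vector $y$, then $1=\|(\hat F-FH)y\|^2/T\le4\varepsilon^2/\kappa^2<1$, which is impossible. ∎

**Lemma 2.** *Under C1 and C2, $\varepsilon=O_p\big((1+\mu)/\delta\big)$.*

*Proof.* We have $Z=Z^I+\mu Z^S$, where
$$
Z^W=\frac{eWe'+F\Lambda'We'+eW\Lambda F'}{N}
$$
does not involve $\mu$. By C2,
$$
E\Big\|\frac{eWe'}{NT}\Big\|^2=\frac1{T^2}\sum_{s,t}\Big[\frac{\operatorname{Var}(e_s'We_t)}{N^2}+g_W(s,t)^2\Big]\le\frac MN+\frac{M^2}T,
\qquad
E\Big\|\frac{eW\Lambda}{N\sqrt T}\Big\|^2\le\frac MN. \tag{A.2}
$$
By C1, $\|F\|=O_p(\sqrt T)$. Markov's inequality now gives, for both choices of $W$,
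$$
\frac{\|Z^W\|}{T}\le\frac{\|eWe'\|}{NT}+2\,\frac{\|F\|}{\sqrt T}\,\frac{\|eW\Lambda\|}{N\sqrt T}=O_p(\delta^{-1}).\qquad ∎
$$

*Proof of Theorem 1.* By C1, C3 and Lemma 2, $P(\kappa>0)\to1$ and $\varepsilon/\kappa=O_p(\theta)=o_p(1)$. So Lemma 1 applies with probability tending to one, and it gives both the nonsingularity and the rate. For (1.1), note that $\theta=(\mu/\nu)(\delta^{-1}+\mu^{-1}\delta^{-1})$. ∎

### A.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Column $t$ of $Z^W$ is $(eWe_t+F\Lambda'We_t+eW\Lambda F_t)/N$. As in (A.2),
$$
E\Big\|\frac{eWe_t}{N\sqrt T}\Big\|^2\le\frac MN+\frac1T\sum_sg_W(s,t)^2=O(\delta^{-2}). \tag{A.3}
$$
After division by $\sqrt T$, the other two terms are $O_p(N^{-1/2})$, by C1, C2.1 and (A.2). Hence $\|Z_t\|/\sqrt T=O_p((1+\mu)/\delta)$. Apply the first inequality in (A.1). ∎

*Proof of Proposition 2.* In case (i), $\nu$ has a positive limit. In case (ii),
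$$
\nu\ge\lambda_{\min}(\Lambda'\Lambda/N)+\mu\,\lambda_{\min}(\Lambda'S\Lambda/N).
$$
In case (iii), C2.1 gives $c\,E\|S\Lambda\|^2\le E\|\Lambda'Se_t\|^2\le MN$. Then $\|\Lambda'S\Lambda\|/N\le\|\Lambda\|\,\|S\Lambda\|/N=O_p(1)$. So $B=\Lambda'\Lambda/N+o_p(1)$, and case (i) applies. ∎

### A.3 Proof of Theorem 2

By Proposition 2(i) and Lemma 1, $\|\hat F-FH\|/\sqrt T=O_p(\delta^{-1})$ and $V^{-1}=O_p(1)$. The first bound and C1 imply $H=O_p(1)$.

*Expansion.* Write $Z_t=F\Lambda'Ae_t/N+Y_t$, where $Y_t=(eAe_t+eA\Lambda F_t)/N$. Since $V^{-1}\hat F'F/T=H'B^{-1}$, the identity in (A.1) becomes
$$
\hat F_t-H'F_t=H'B^{-1}\frac{\Lambda'Ae_t}{N}+V^{-1}\Big[H'\frac{F'Y_t}{T}+\frac{(\hat F-FH)'Y_t}{T}\Big]. \tag{A.4}
$$
By (A.2), (A.3) and C4.1, $\|Y_t\|/\sqrt T=O_p(\delta^{-1})$. The second term in the brackets is therefore $O_p(\delta^{-2})$.

The vector $F'Y_t/T$ is the sum over $W=I_N$ and $W=S$, with coefficients $1$ and $\mu$, of
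$$
\frac1T\sum_sF_sg_W(s,t)+\frac1{NT}\sum_sF_s[e_s'We_t-Ng_W(s,t)]+\frac{F'eW\Lambda}{NT}F_t .
$$
By C4 this is $O_p(T^{-1})+O_p((NT)^{-1/2})=O_p(\delta^{-2})$.

Now $\sqrt N\delta^{-2}\to0$, and $\mu\Lambda'Se_t/\sqrt N=o_p(1)$ by C2.1. So (A.4) gives
$$
\sqrt N(\hat F_t-H'F_t)=H'B^{-1}\frac{\Lambda'e_t}{\sqrt N}+o_p(1). \tag{A.5}
$$

*Limit of $H$.* Substitute $\hat F=FH+o_p(\sqrt T)$ in $\hat F'\hat F/T=I_r$ and in $HV=BF'\hat F/T$. This yields
$$
H'\Sigma_FH=I_r+o_p(1),\qquad HV=\Sigma_*\Sigma_FH+o_p(1).
$$
Every subsequence has a further subsequence along which both remainders vanish almost surely. Along it, $H$, $H^{-1}$ and $V$ are eventually bounded, and each limit point $(H_*,V_*)$ satisfies
$$
H_*'\Sigma_FH_*=I_r,\qquad \Sigma_*\Sigma_FH_*=H_*V_*.
$$
The eigenvalues of $\Sigma_*\Sigma_F$ are simple and $V_*$ is diagonal and decreasing. These equations thus force $V_*=V_0$ and determine $H_*$ up to column signs. The matrix $Q^{-1}=\Sigma_*^{1/2}\Upsilon V_0^{-1/2}$ solves them, and the sign convention selects it.

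Hence $H\to_pQ^{-1}$ and $H'B^{-1}\to_pV_0^{-1}Q$. The theorem follows from (A.5) and Slutsky's lemma. ∎

## Appendix B: Proof of Proposition 3

Divide the $N$ series into blocks of size $k\ge2$. Let $P$ be the projection that replaces each coordinate by its block mean. Take $e_t=(I_N-P)u_t$, where all the $u_{it}$ and $F_t$ are independent standard normal variables.

Distinct errors in one block have covariance $-1/k$, and errors in different blocks are independent. Therefore
$$
S=I_N-kP,\qquad Se_t=e_t .
$$
The loadings below take values in $\{0,1\}$, and $\Lambda'\Lambda/N$ equals $1$ or $1/2$. Assumptions A1–A5 then hold with constants free of $k$, for these reasons:

- The errors are Gaussian, serially independent and independent of $F$.
- $\sum_j|E(e_{it}e_{jt})|\le2$.
- $e_s'Se_t=e_s'e_t$ is a sum of $N-N/k$ independent products of standard normal variables.
- $E(\Lambda'Se_t)^2=\Lambda'(I_N-P)\Lambda\le N$.

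*(a)* Let every loading equal one, and let $\mu=1/(k-1)$. Then $A\Lambda=0$, so $H=0$ and the left side of (1.1) is $\|\hat F\|^2/T=1$. The right side tends to zero if $k=o(\delta)$. This covers $\mu=1$, as well as $\mu\to0$ with $\mu\delta\to\infty$.

Moreover $XAX'=(1+\mu)ee'$, so $\hat F$ is independent of $F$ up to its sign. Hence $F'\hat F/T\to_p0$, and $\min_h\|\hat F-Fh\|^2/T\to_p1$.

*(b)* Let $k=2$, $N=T$ and $\Lambda=(1,0,1,0,\dots)'$. Then $\Lambda'S\Lambda=0$, so $B=1/2$ for every $\mu$ and A7 holds.

Put $G=XAX'/N^2$, and let $\Pi$ be the projection onto the orthogonal complement of $F$. Since $eA=(1+\mu)e$,
$$
\Pi GF=(1+\mu)N^{-2}\,\Pi\big(e\Lambda\|F\|^2+ee'F\big).
$$
Here $\|F\|^2/N\to_p1$, and $\|\Pi e\Lambda\|^2$ is distributed as $(N/4)\chi^2_{N-1}$. Also $E\|ee'F\|^2=E\|ee'\|^2=O(N^3)$ by (A.2). It follows that
$$
\|\Pi GF\|=(1+\mu)\big(\tfrac12+o_p(1)\big).
$$
By Lemma 2, $\|G\|=O_p(1+\mu/\sqrt N)$.

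Suppose that $D=\hat F-Fh$ satisfies $\|D\|=O_p(1)$ for some possibly random $h$, as (1.1) requires when $\mu\to\infty$. Then $|h|\to_p1$. From $(G-v_1I_T)\hat F=0$ we get $h\,\Pi GF=-\Pi(G-v_1I_T)D$. Therefore
$$
(1+\mu)\big(\tfrac12+o_p(1)\big)\le2\|G\|\,\|D\|=O_p\big(1+\mu/\sqrt N\big)\,\|D\| .
$$
This is impossible if $\mu\to\infty$. ∎

For fixed $\mu>0$, the last display shows that $\|D\|$ cannot be $o_p(1)$. The mean squared error in this model is then not $o_p(1/N)$, so (1.1) is false with $\delta=\min\{N,T\}$.
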